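# The Memory Cost of Control Variates in Frequency Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

Pratap and Kulkarni [2021] use a control variate to reduce the variance of a Count-Sketch with $k$ counters. We ask how much memory *any* unbiased streaming estimator needs to match their variance, up to an additive 1. Consider insertion-only streams of length at most $m$ over $n$ items, with $m\ge 2n$ and $k\le n/\log_2 m$. We show that the answer is

$$k\log_2\frac{m}{\sqrt{nk}}\;\pm\;O(k\log\log m+\log^2 m)\quad\text{bits}.$$

The lower bound assumes neither linearity nor mergeability. The upper bound is a Count-Sketch with randomly rounded counters.

Exact counters take about $k\log_2(m/k)$ bits. Consequently, when $k=n^{\gamma}$ for a fixed $0<\gamma<1$ and $m=\Theta(n)$, their variance guarantee can be improved by a factor $2-o(1)$ at equal memory, and no unbiased estimator achieves more than $2+o(1)$. The attainable factor tends to 1 for long streams. We also find the leading term for control variates built from Zipf profiles with exponent at most 1.

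## 1 INTRODUCTION

A sketch trades memory for accuracy. In frequency estimation, a stream of items from $[n]$ defines a frequency vector $\mathbf f$, and the sketch must estimate $f_a$ for an item $a$ that is named only at query time. One row of Count-Sketch [Charikar et al., 2004] with $k$ counters gives an unbiased estimate with variance $(\|\mathbf f\|_2^2-f_a^2)/k$. Pratap and Kulkarni [2021] add a control variate. With its optimal coefficient the variance becomes $V_a(\mathbf f)/k$, where

$$V_a(\mathbf f)=\|\mathbf f\|_2^2-f_a^2-\frac{(\|\mathbf f\|_1-f_a)^2}{n-1}=\min_{c\in\mathbb R}\sum_{j\ne a}(f_j-c)^2. \tag{1}$$

They ask whether a better control variate exists.

We study this question at a fixed number of bits, and allow the whole algorithm to change. The aim is to find the largest factor by which the guarantee $V_a/k$ can be improved on all streams at once. Bounds that hide constants cannot determine this factor, so we need the leading constant of the space complexity.

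### 1.1 OUR APPROACH – A CONTROL VARIATE SIMULATES DELETIONS

Adding the same amount to every frequency does not change (1). So if an insertion-only algorithm reads a vector $X\in\{0,\dots,R\}^n$ and then reads $R\mathbf 1-y$, it must be as accurate as if $y$ had been deleted. The stream length permits $R\approx m/(2n)$.

We let $X$ and $y$ drift apart along a random walk, and follow the conditional entropy, given $y$, of the state reached after $X$. An unbiased estimator must respond to a unit change in any coordinate. Its variance bound turns this into a lower bound on the rate at which the entropy grows. Each doubling of $\|X-y\|_2$ adds about $k$ bits. The distance ranges from $\sqrt k$ to about $R\sqrt n$, which gives $k\log(m/\sqrt{nk})$ bits in total. Working in continuous time avoids losing a constant factor at each scale.

The algorithm uses the same observation in reverse. Later insertions can cancel only about $m/n$ of each frequency. Once the counters are much larger than such frequencies could explain, the final value of (1) is almost certainly large, and low-order bits can be rounded away.

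### 1.2 OUR RESULTS

Logarithms are to base 2. Throughout, $k,n,m$ are integers with $1\le k\le n\le m/2$, $n\ge2$ and $m\ge16$. Unless stated otherwise, guarantees are required for every query and every insertion-only stream of length at most $m$.

**Theorem 1.** *Suppose $k\le n/\log m$. Let $S$ be the least number of bits with which a one-pass algorithm gives unbiased estimates of variance at most $V_a(\mathbf f)/k+1$. Then*

$$k\log\frac m{\sqrt{nk}}-16k\;\le\; S\;\le\; k\log\frac m{\sqrt{nk}}+O(k\log\log m+\log^2m).$$

*The upper bound holds even for variance $V_a(\mathbf f)/k+1/m$.*

Both bounds extend to other control variates. A *profile* is a fixed vector $\mathbf w\in\mathbb Z_{\ge0}^n$ with $\|\mathbf w\|_1\le m/2$, for example a prediction of the frequencies. Put

$$V_a^{\mathbf w}(\mathbf f)=\min_{0\le c\le8}\sum_{j\ne a}(f_j-cw_j)^2\;\le\;\|\mathbf f-\mathbf w\|_2^2. \tag{2}$$

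The constant 8 is chosen so that the uniform profile recovers (1).

**Theorem 2.** *Let $\mathbf w$ be a profile. Suppose an $S$-bit algorithm gives unbiased estimates of variance at most $\|\mathbf f-\mathbf w\|_2^2/k+1$. Then every nonzero integer vector $\mathbf r$ with $0\le\mathbf r\le\mathbf w$ satisfies*

$$S\ge\frac{k}{1+8k\|\mathbf r\|_\infty^2/\|\mathbf r\|_2^2}\left(\log\frac{\|\mathbf r\|_2}{\sqrt k}-6\right).$$

**Theorem 3.** *For every profile $\mathbf w$, there is an algorithm that gives unbiased estimates of variance at most $V_a^{\mathbf w}(\mathbf f)/k+1/m$. For every $\tau\in[\sqrt{m/k},m]$, its worst-case memory, including hash seeds, is at most*

$$k\log\tau+\frac12\sum_{j=1}^n\log\left(1+\frac{w_j^2}{\tau^2}\right)+O(k\log\log m+\log^2m).$$

**Comment on the variance reduction:** Exact counters take $k\log(m/k)+O(k+\log m)$ bits. Since $m/\sqrt{nk}\ge\sqrt{m/k}$, Theorem 1 says that, to leading order, at most half of these bits can be saved. Corollary 8 converts the saving into the optimal variance factor. Requiring $m=\Omega(n)$ excludes little, because the control variate in (1) removes at most a fraction $m/(n-1)$ of the variance.

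**Comment on the overhead of a control variate:** Taking $\mathbf w=0$ in Theorem 3 gives the ordinary Count-Sketch variance, plus $1/m$, in about $\frac k2\log(m/k)$ bits. In the range of Theorem 1, the control variate therefore costs at least $\frac k2\log(m/n)$ further bits, up to the error terms. This cost is invisible with exact counters, which already store the bits that the control variate needs.

**Known results:** Subtracting a common level from the frequencies also appears in Deng and Rafiei [2007] and in the bias-aware sketches of Chen and Zhang [2017]. The latter, like the median-of-three analysis of Larsen et al. [2021], give guarantees of a different form, which can be much better on skewed inputs. Our bounds concern uniform improvements of (1) and do not exclude such gains. Kang et al. [2026] relate control variates for sketches to maximum likelihood estimation.

The closest lower bounds we know leave the constant undetermined. Minton and Price [2014] treat point queries for linear sketches. Kane et al. [2010] and Jowhari et al. [2011] use deletions to add up information over many scales, and our argument is a continuous form of that idea. Braverman et al. [2020], Braverman and Zamir [2025] and Swartworth et al. [2026] give multiscale bounds for the coin problem and for $F_2$. We know of no earlier bound with the exact leading constant for either the Count-Sketch variance or (1).

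Relating entropy growth under noise to estimation error is classical [Stam, 1959; Guo et al., 2005]. Wu et al. [2026] use entropy under Gaussian smoothing to bound memory in streaming mean estimation. Randomly rounded counters go back to Morris [1978], and have been used inside sketches by Jayaram and Woodruff [2019] and Ben Basat et al. [2020], among others. Wang [2024] uses one shared scale with variable-length counters. Our algorithm adds a rule for when to round, and a per-bucket refinement that keeps the variance bound independent of $f_a$.

**Organisation of the paper:** Section 2 fixes the model and tools. Section 3 proves the theorems and extends the lower bound to deletions and to biased estimators. Section 4 evaluates the bounds, and Section 5 lists what remains open.

## 2 BACKGROUND

**Notations:** We write $\mathbf f_T$ for the restriction of $\mathbf f$ to $T\subseteq[n]$, $\mathbf f_{-a}$ for its restriction to $[n]\setminus\{a\}$, and $e_a$ for a unit vector.

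An algorithm uses $S$ bits if the state it carries between updates takes at most $2^S$ values. It knows $n,m,k,\mathbf w$, and the stream is independent of its randomness. Running time is unrestricted. The lower bounds also allow a free read-only random string. Giving the algorithm the current stream length for free would lower them by at most $\log(m+1)$.

For laws $P,Q$ with densities $p,p'$, let $J(P,Q)=\int(p-p')\ln(p/p')$.

**Fact 4** (Facts from probability theory)**.**

(a) *If $W$ has second moment at most $v$ under both $P$ and $Q$, then $J(P,Q)\ge(\mathbb E_QW-\mathbb E_PW)^2/v$.*

(b) *For $2q$-wise independent uniform signs $g(j)$, we have $\Pr[|\sum_jg(j)x_j|>2\sqrt q\,\|x\|_2]\le4^{-q}$.*

(c) *A martingale started at 0, with at most $N$ steps of size at most $d$, ever exceeds $\lambda d\sqrt N$ in absolute value with probability at most $2e^{-\lambda^2/2}$.*

(d) *A sum of independent Bernoulli variables with mean $\mu$ is at least $x\ge6\mu$ with probability at most $2^{-x}$.*

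Part (a) follows from $(p-p')\ln(p/p')\ge2(p-p')^2/(p+p')$ and Cauchy–Schwarz. Part (b) is Markov's inequality with the moment bound $(2q-1)!!\,\|x\|_2^{2q}\le q^q\|x\|_2^{2q}$. Parts (c) and (d) are the maximal Azuma inequality and a Chernoff bound.

### 2.1 REVISITING THE CONTROL VARIATE ESTIMATOR

Let $h:[n]\to[K]$ have collision probability at most $1/K$. Let $g$ be pairwise independent uniform signs, independent of $h$. Write

$$T_i=h^{-1}(i),\qquad A_i=\sum_{j\in T_i}g(j)f_j,\qquad Z_a=g(a)\sum_{j\in T_{h(a)}}g(j)w_j.$$

For any $c$ that does not depend on $h$ or $g$,

$$g(a)A_{h(a)}-c(Z_a-w_a)=f_a+g(a)\sum_{j\in T_{h(a)}\setminus\{a\}}g(j)(f_j-cw_j). \tag{3}$$

This has mean $f_a$ and variance at most $\|(\mathbf f-c\mathbf w)_{-a}\|_2^2/K$.

The estimator of Pratap and Kulkarni is the case of uniform $\mathbf w$ and optimal $c$. That coefficient depends on the unknown $f_a$. Substituting an estimate from the same sketch introduces bias, which we avoid in Section 3.3.

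Their version $\tilde X$ of Count-Min-Sketch [Cormode and Muthukrishnan, 2005] leads to the same guarantee. For $k\ge 2$, the quantity $(k\tilde X-\|\mathbf f\|_1)/(k-1)$ is unbiased with variance $V_a/(k-1)$.

## 3 ANALYSIS

### 3.1 PROOF OF THEOREM 1

We deduce it from Theorems 2 and 3. Take $\mathbf w=R\mathbf 1$, where $R=\lfloor m/(2n)\rfloor\ge m/(4n)$. The minimiser in (1) lies in $[0,m/(n-1)]\subseteq[0,8R]$, so $V_a^{\mathbf w}=V_a$.

Let $L=\log(m/\sqrt{nk})$, and note that $L\le\log m\le n/k$. The lower bound is trivial if $L<8$. Otherwise Theorem 2 with $\mathbf r=\mathbf w$ gives

$$S\ge\frac{k(L-8)}{1+8k/n}\ge kL-8k-\frac{8k^2L}{n}\ge kL-16k.$$

For the upper bound, use Theorem 3 with $\tau=m/\sqrt{nk}$. The sum there is $O(\|\mathbf w\|_2^2/\tau^2)=O(k)$. ∎

### 3.2 PROOF OF THEOREM 2

**The random walk.** Let $\Omega=\prod_j\{0,\dots,r_j\}$. Coordinates move independently in continuous time. Coordinate $j$ jumps to each of its neighbours in the path $\{0,\dots,r_j\}$ at rate $\nu_j=r_j(r_j+1)/2$. The transition kernel $p_t$ is symmetric, so the uniform law is stationary.

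Let $\xi_t$ be coordinate $j$, started at $u$. The generator applied to $x\mapsto(x-u)^2$ equals $2\nu_j$ at interior points and is at most $\nu_j$ at the endpoints. It is therefore at most $\nu_j\deg(x)$. The average degree is $2r_j/(r_j+1)$. Integrating over time gives

$$\mathbb E(\xi_t-u)^2\le\begin{cases}2r_j^2t&\text{for each fixed }u,\\ r_j^2t&\text{for uniformly random }u.\end{cases} \tag{4}$$

**Entropy growth.** Let $\rho$ denote all the randomness of the algorithm, including the coins it will use later. For $X\in\Omega$, let $M=M(\rho,X)$ be the state after reading $X_j$ copies of each item $j$ in a fixed order.

For each $a$ with $r_a\ge1$, let $\Omega_a=\{y\in\Omega:y_a<r_a\}$. We define two laws of the triple $(\rho,y,M)$. In both, $y$ is uniform on $\Omega_a$ and $\rho$ is independent of $(y,X)$.

- Under $P_{a,t}$, draw $X$ from $p_t(y,\cdot)$.
- Under $Q_{a,t}$, draw $X$ from $p_t(y+e_a,\cdot)$.

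**Lemma 5.** *Every $S$-bit algorithm satisfies*

$$S\ln2\ge\frac12\int_0^\infty\sum_{a:\,r_a\ge1}r_a^2\,J(P_{a,t},Q_{a,t})\,dt.$$

*Proof.* Fix $\rho$. Let $\pi_t^y$ be the law of $M$ when $X\sim p_t(y,\cdot)$. Let $H(t)$ be its entropy in nats, averaged over uniform $y\in\Omega$. Then $0\le H(t)\le S\ln2$.

For $t>0$, all the laws $\pi_t^y$ have the same support. They satisfy

$$\partial_t\pi_t^y=\sum_a\nu_a\sum_{y'\in\{y\pm e_a\}\cap\Omega}(\pi_t^{y'}-\pi_t^y).$$

Differentiate $H$ and combine the two ends of each edge:

$$H'(t)=\sum_a\frac{\nu_a}{|\Omega|}\sum_{y\in\Omega_a}J(\pi_t^y,\pi_t^{y+e_a})=\sum_a\frac{r_a^2}{2}\,\mathbb E_{y\in\Omega_a}J(\pi_t^y,\pi_t^{y+e_a}).$$

The last step uses $|\Omega_a|/|\Omega|=r_a/(r_a+1)$. Now integrate over $t$ and average over $\rho$. Since $(\rho,y)$ has the same law under $P_{a,t}$ and $Q_{a,t}$, the averaged divergence is $J(P_{a,t},Q_{a,t})$. ∎

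**A statistic that separates the two laws.** Given $(\rho,y,M)$, resume the algorithm from state $M$. Insert $w_j-y_j\ge0$ copies of each item $j$, query $a$, and set $W=\hat f_a-w_a$. This is the same function of $(\rho,y,M)$ under both laws.

The complete stream has $\mathbf f=\mathbf w+X-y$ and length at most $\|\mathbf r\|_1+\|\mathbf w\|_1\le m$. The hypothesis gives

$$\mathbb E[W\mid X,y]=X_a-y_a,\qquad \mathbb E[W^2\mid X,y]\le(X_a-y_a)^2+\frac{\|X-y\|_2^2}{k}+1. \tag{5}$$

Let $\mu(u)$ be the mean at time $t$ of coordinate $a$ started at $u$. By (4), $|\mu(u)-u|\le r_a\sqrt{2t}$. The difference of the two means of $W$ telescopes:

$$\mathbb E_QW-\mathbb E_PW=\frac1{r_a}\sum_{u=0}^{r_a-1}\big(\mu(u+1)-\mu(u)\big)=\frac{\mu(r_a)-\mu(0)}{r_a}\ge1-\sqrt{8t}. \tag{6}$$

Under both laws, (4) gives $\mathbb E(X_j-y_j)^2\le r_j^2t$ for $j\ne a$, and $\mathbb E(X_a-y_a)^2\le4r_a^2t+2$. Hence, by (5),

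$$\mathbb EW^2\le Bt+5,\qquad\text{where }B=\|\mathbf r\|_2^2/k+8\|\mathbf r\|_\infty^2. \tag{7}$$

**Integration.** Combine Lemma 5, Fact 4(a), (6) and (7):

$$\begin{aligned}S\ln2&\ge\frac{\|\mathbf r\|_2^2}{2}\int_0^{1/8}\frac{(1-\sqrt{8t})^2}{Bt+5}\,dt\\&\ge\frac{\|\mathbf r\|_2^2}{2}\int_0^{1/8}\left(\frac1{Bt+5}-\frac{2\sqrt{8t}}{Bt}\right)dt\\&=\frac{\|\mathbf r\|_2^2}{2B}\left(\ln\Big(1+\frac B{40}\Big)-4\right).\end{aligned}$$

The theorem follows from $B\ge\|\mathbf r\|_2^2/k$ and $\frac12\log40+2\log e<6$. ∎

With actual deletions, the same proof shows that exact counters are optimal up to $O(\log\log m)$ bits each, even for the ordinary Count-Sketch variance.

**Corollary 6.** *Let $k\le n/\log m$. Allow up to $m$ unit insertions and deletions, with negative frequencies permitted. Unbiased estimates of variance at most $\|\mathbf f\|_2^2/k+1$ require $k\log(m/k)-O(k\log\log m)$ bits.*

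*Proof.* Let $\mathbf r$ equal $\lfloor m/(2d)\rfloor$ on $d=\lceil k\log m\rceil$ coordinates and zero elsewhere. Delete $y$ instead of inserting $\mathbf w-y$, and take $W=\hat f_a$. Then (5) still holds, so the bound of Theorem 2 applies. It is at least $\frac{k}{1+8k/d}\big(\log\frac m{\sqrt{dk}}-8\big)$. ∎

For long insertion-only streams, allowing bias does not remove the cost.

**Corollary 7.** *Any algorithm, biased or not, with $\mathbb E(\hat f_a-f_a)^2\le V_a(\mathbf f)/k+1$ needs at least $k\,(1+\sqrt{2k/n})^{-2}(\log(m/n)-9)$ bits.*

*Proof.* Take $\mathbf r=R\mathbf 1$ with $R=\lfloor m/(2n)\rfloor$. We may assume $R>4$, since otherwise the bound is negative. Now insert $R-y_j$ copies of $j$ only for $j\ne a$. Then $f_a=X_a$ and $V_a(\mathbf f)\le\|(X-y)_{-a}\|_2^2$. Moreover, $\hat f_a$ is a function of $(\rho,y_{-a},M)$.

Put $b=R(\sqrt{n/k}+\sqrt2)$ and $x=b\sqrt t+2$. If coordinate $a$ starts at $u$, then (4) and the triangle inequality give

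$$\big(\mathbb E(\hat f_a-u)^2\big)^{1/2}\le\sqrt{tnR^2/k+1}+R\sqrt{2t}\le x-1.$$

So $W=\hat f_a-y_a$ has second moment at most $x^2$ under both laws. The mean $\psi(u)$ of $\hat f_a$ is within $x$ of $u$. As in (6), the two means of $W$ differ by $(\psi(R)-\psi(0))/R\ge1-2x/R$. Apply Lemma 5 and Fact 4(a), and change variables from $t$ to $x$:

$$S\ln2\ge\frac{nR^2}{b^2}\int_2^{R/2}\Big(1-\frac{2x}R\Big)^2\Big(1-\frac2x\Big)\frac{dx}x\ge\frac{nR^2}{b^2}\Big(\ln\frac R4-3\Big).$$

Finally, $R/4\ge m/(16n)$ and $4+3\log e<9$. ∎

### 3.3 PROOF OF THEOREM 3

Set

$$\varepsilon=\frac1{\log m},\quad K=\lceil(1+3\varepsilon)k\rceil,\quad q=\lceil11\log m\rceil,\quad\lambda=2\sqrt q,\quad\theta=4\lambda\sqrt{m/\varepsilon}.$$

Then $\varepsilon\le1/4$ and $K\le2k\le m$. Choose $h$ and $g$ as in Section 2.1, with $g$ now $2q$-wise independent. Their seeds take $O(\log^2m)$ bits. Fix a stream and a query $a$, and write $V=V_a^{\mathbf w}(\mathbf f)$.

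**How to compute the coefficient.** Partition $[n]$ into groups, depending only on $\mathbf w$ and $\varepsilon$. Start with singletons, and merge two groups whenever their union $G$ has $\|\mathbf w_G\|_2^2\le\varepsilon\|\mathbf w\|_2^2$. At most $2/\varepsilon+1$ groups remain. Maintain $\langle\mathbf f_G,\mathbf w_G\rangle$ exactly for each group, using $O(\log^2m)$ bits in total.

For the group $G$ containing $a$, put

$$\hat c=\langle\mathbf f_{G^c},\mathbf w_{G^c}\rangle/\|\mathbf w_{G^c}\|_2^2,$$

with $\hat c=0$ if the denominator vanishes. This coefficient is deterministic. We claim that

$$\|(\mathbf f-\hat c\mathbf w)_{-a}\|_2^2\le(1+2\varepsilon)V. \tag{8}$$

If $G=\{a\}$ or $\mathbf w=0$, then $\hat c$ minimises the left side and (8) holds. Otherwise let $c^*\in\mathbb R$ be the minimiser, and let $\mathbf u=(\mathbf f-c^*\mathbf w)_{-a}$. Then $\mathbf u\perp\mathbf w_{-a}$ and $\|\mathbf u\|_2^2\le V$. Therefore

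$$\hat c-c^*=-\frac{\langle\mathbf u_{G\setminus\{a\}},\mathbf w_{G\setminus\{a\}}\rangle}{\|\mathbf w_{G^c}\|_2^2},\qquad(\hat c-c^*)^2\|\mathbf w_{-a}\|_2^2\le\frac{\varepsilon V}{(1-\varepsilon)^2}\le2\varepsilon V.$$

Pythagoras' theorem gives (8).

**The counters.** The algorithm keeps a scale $\Delta$, which is a power of two. For each bucket it keeps a counter $C_i$ and an integer $\ell_i$ that roughly measures the bucket's load. Define

$$\delta_i=\max(1,\Delta2^{-\ell_i}),\qquad b_i=8\lambda\|\mathbf w_{T_i}\|_2,\qquad z_i=\max(0,|C_i|-b_i).$$

These are recomputed when needed. Let $\|z\|_*$ be the Euclidean norm of $z$ with one largest entry removed.

To *round* $C_i$ is to move it at random to one of the two nearest multiples of $\delta_i$, preserving its mean. The error has size at most $\delta_i$ and variance at most $\delta_i^2/4$. It is zero if $\delta_i=1$.

> **Algorithm 1: Rounded Count-Sketch with a control variate.**
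>
> **Initialize:** $\Delta\leftarrow1$, and $C_i,\ell_i\leftarrow0$ for all $i$.
>
> **Process** item $j$, with $i=h(j)$:
> 1. Update the group sum. Add $g(j)$ to $C_i$, and round $C_i$.
> 2. With probability $K/m$, increment $\ell_i$.
> 3. While $\|z\|_*>\theta\Delta$, double $\Delta$ and round every counter.
>
> **Fallback:** If $\sum_i\ell_i$ is about to exceed $6K+q$, or $\Delta$ is about to exceed $m$, draw $I$ uniformly from $[K]$. Discard all counters except $C_I$. From then on, only update $C_I$ and the group sums, without rounding.
>
> **Output:** Put $\tilde C_i=C_i$, or $\tilde C_i=KC_I\mathbf 1[i=I]$ after a fallback. Report
> $$\hat f_a=g(a)\tilde C_{h(a)}-\hat c\,(Z_a-w_a).$$

Each counter is rounded at most $m+\log m$ times, each time by at most $m$. Hence we always have $|C_i|\le3m^2$ and $|\tilde C_i-A_i|\le4m^3$.

**Unbiasedness.** Condition on $h$ and $g$. Every rounding has mean zero given the past, and the fallback also preserves conditional means. So $\mathbb E[\tilde C_i\mid h,g]=A_i$. By (3) and (8), $\hat f_a$ is unbiased and

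$$\mathrm{Var}[\hat f_a]\le\frac{(1+2\varepsilon)V}{K}+\mathbb E(\tilde C_{h(a)}-A_{h(a)})^2. \tag{9}$$

**The scale stays small.** Condition on $h$, and let $m_i$ be the number of updates to bucket $i$. At any moment before a fallback, write $C_i=A_i'+E_i$. Here $A_i'$ is the exact counter of the current prefix, and $E_i$ is the accumulated rounding error. Call a run *good* if the following hold.

1. For every prefix and every $i$, $|A_i'|\le\lambda\|\mathbf f_{T_i}\|_2$.
2. For every $i$ and every integer $0\le s\le\log m$, $|E_i|\le\lambda2^s\sqrt{m_i+s}$ as long as $\Delta\le2^s$.
3. At most $6K+q$ of the coins in Step 2 succeed.

The frequency vector of a prefix lies between $0$ and $\mathbf f$, so Fact 4(b) applies to the first condition. While $\Delta\le2^s$, counter $i$ is rounded at most $m_i+s$ times, each time by at most $2^s$, so Fact 4(c) applies to the second. Fact 4(d) applies to the third. Thus

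$$\Pr[\text{not good}]\le mK4^{-q}+2K(1+\log m)e^{-2q}+2^{-q}\le4m^22^{-q}\le4m^{-9}. \tag{10}$$

In a good run, at every test in Step 3,

$$\|E\|_2\le\lambda\Delta\sqrt{m+K\log m}\le\lambda\Delta\sqrt{2m/\varepsilon}\le\theta\Delta/2.$$

Let $c\in[0,8]$ attain the minimum in (2). The first condition gives $|A_i'|\le b_i+\lambda\|(\mathbf f-c\mathbf w)_{T_i}\|_2$, and so

$$z_i\le\lambda\|(\mathbf f-c\mathbf w)_{T_i}\|_2+|E_i|.$$

Removing the largest entry of $z$ leaves a norm no larger than removing entry $h(a)$. Hence $\|z\|_*\le\lambda\sqrt V+\theta\Delta/2$. A doubling can therefore be attempted only if

$$2\Delta<D,\qquad\text{where }D=4\lambda\sqrt V/\theta=\sqrt{\varepsilon V/m}.$$

Since $V\le m^2$, we have $D\le\sqrt m$. So a good run never falls back, and all its nonzero rounding errors occur while $\Delta\le D$.

**The rounding variance.** Let $i=h(a)$. In any run, good or not, let $E^*$ be the sum of the rounding errors of counter $i$ made while $\Delta\le D$. Whether an error is included is known before it is drawn. So $\mathbb E(E^*)^2$ is the expected sum of the conditional variances.

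An included rounding in Step 1 has variance at most $D^24^{-\ell_i}/4$. For each value of $\ell_i$, the expected number of updates to the bucket at that value is at most $m/K$. These roundings therefore contribute at most $D^2m/(3K)$, however large $f_a$ is. The included roundings in Step 3 contribute at most $\frac{D^2}4(1+\frac14+\cdots)=D^2/3$. Hence

$$\mathbb E(E^*)^2\le D^2m/K=\varepsilon V/K.$$

In a good run, $\tilde C_i-A_i=E^*$. By (10), the other runs add at most $16m^6\cdot4m^{-9}\le1/m$ to the second moment. Substituting in (9),

$$\mathrm{Var}[\hat f_a]\le\frac{(1+3\varepsilon)V}{K}+\frac1m\le\frac Vk+\frac1m.$$

**Memory.** This part holds for every run. After a fallback, $O(\log^2m)$ bits suffice. Otherwise, store the $\ell_i$ in unary, using $O(K+q)$ bits. Store $\Delta$, and the index and value of a counter with largest $z_i$, using $O(\log m)$ bits.

Every other counter is a multiple of $\delta_i$. Store it as the integer $C_i/\delta_i$ with a length prefix, which takes $\log(1+|C_i|/\delta_i)+O(\log\log m)$ bits. Since $\theta/\sqrt k\le4\lambda\tau/\sqrt\varepsilon$,

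$$1+\frac{|C_i|}{\delta_i}\le2^{\ell_i}\Big(1+b_i+\frac{z_i}\Delta\Big)\le2^{\ell_i}\,\frac{13\lambda\tau}{\sqrt\varepsilon}\sqrt{1+\frac{\|\mathbf w_{T_i}\|_2^2}{\tau^2}}\sqrt{1+\frac{kz_i^2}{\theta^2\Delta^2}}.$$

Take logarithms and sum over these counters. The four factors contribute as follows.

- The first gives at most $6K+q$.
- The second gives $K\log\tau+O(K\log\log m)$.
- The third gives at most $\frac12\sum_j\log(1+w_j^2/\tau^2)$, because $\log(1+x)$ is subadditive.
- The fourth gives $O(k)$, because Step 3 ends with $\|z\|_*\le\theta\Delta$.

Finally, $K\log\tau\le k\log\tau+3k+\log m$. Adding the seeds and the group sums proves the bound. ∎

## 4 EXAMPLES

Fix $0<\gamma<1\le\beta$. Let $n\to\infty$ with $k=n^{\gamma+o(1)}$, $m=n^{\beta+o(1)}$ and $m\ge2n$. All error terms above are then $o(k\log n)$.

**Corollary 8.** *Suppose we have $(1+o(1))\,k\log(m/k)$ bits, the memory of $k$ exact counters. The largest $k'$ for which unbiased estimates of variance at most $V_a/k'+1$ are possible satisfies*

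$$\frac{k'}k\longrightarrow\frac{2(\beta-\gamma)}{2\beta-\gamma-1}.$$

*Proof.* For $k'=\Theta(k)$, Theorem 1 gives memory $(\beta-\frac{1+\gamma}2+o(1))\,k'\log n$. The budget is $(\beta-\gamma+o(1))\,k\log n$, and the required memory is monotone in $k'$. ∎

The factor is 2 whenever $\beta=1$. For $k=\sqrt n$, it is $6/5$ at $m=n^2$ and $10/9$ at $m=n^3$.

A natural candidate for a better control variate is a skewed profile. Its cost has a threshold at Zipf exponent $1/2$.

**Corollary 9.** *Let $\beta>1$ and fix $\alpha\in[0,1]$. Put $w_j=\lfloor Nj^{-\alpha}\rfloor$, where $N=m/(2\sum_{j\le n}j^{-\alpha})$. The least memory for unbiased estimates of variance at most $V_a^{\mathbf w}/k+1$ is*

$$(1+o(1))\,k\log\Lambda,\qquad\text{where }\Lambda=\frac mn\Big(\frac nk\Big)^{\max(\alpha,1/2)}.$$

*Proof.* Uniformly in $j$, we have $w_j=(m/n)(n/j)^\alpha n^{o(1)}$. Also $\sqrt{m/k}\le\Lambda\le m$.

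For the lower bound, take $d=n$ if $\alpha\le1/2$, and $d=\lceil k\log m\rceil$ otherwise. Let $\mathbf r$ equal $w_d$ on the first $d$ coordinates and zero elsewhere. Then $k/d\to0$ and $\|\mathbf r\|_2/\sqrt k=\Lambda n^{o(1)}$, so Theorem 2 gives the claim.

For the upper bound, we choose $\tau=\Lambda n^{o(1)}$ so that the sum in Theorem 3 is $O_\alpha(k)$. If $\alpha\le1/2$, take $\tau=\max(\Lambda,\|\mathbf w\|_2/\sqrt k)$. If $\alpha>1/2$, take $\tau=\max(\Lambda,Nk^{-\alpha})$. In that case the sum is at most $k\int_0^\infty\log(1+x^{-2\alpha})\,dx$. ∎

At $\alpha=1$ we have $\Lambda=m/k$. This control variate needs the full width of exact counters, to leading order, although the stream has no deletions.

## 5 CONCLUSION

For $m\ge2n$ and $k\le n/\log m$, matching the control variate variance without bias takes $k\log(m/\sqrt{nk})$ bits, up to $O(k\log\log m+\log^2m)$. In the polynomial regime of Section 4, this determines the best uniform improvement of the guarantee of Pratap and Kulkarni at equal memory, and that improvement is asymptotically at most a factor of two.

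Three questions remain. For biased estimators, Corollary 7 matches Theorem 1 to leading order only when $\log(n/k)=o(\log(m/n))$, so bias may help on shorter streams. For the ordinary Count-Sketch variance on insertion-only streams, we do not prove that the constant in $\frac k2\log(m/k)$ is optimal. Finally, Theorems 2 and 3 need not agree for profiles concentrated on few items.

## References

R. Ben Basat, G. Einziger, M. Mitzenmacher, and S. Vargaftik. Faster and more accurate measurement through additive-error counters. *INFOCOM*, 2020.

M. Braverman, S. Garg, and D. P. Woodruff. The coin problem with applications to data streams. *FOCS*, 2020.

M. Braverman and O. Zamir. Optimality of frequency moment estimation. *STOC*, 2025.

M. Charikar, K. Chen, and M. Farach-Colton. Finding frequent items in data streams. *Theor. Comput. Sci.*, 312(1):3–15, 2004.

J. Chen and Q. Zhang. Bias-aware sketches. *PVLDB*, 10(9), 2017.

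G. Cormode and S. Muthukrishnan. An improved data stream summary: the count-min sketch and its applications. *J. Algorithms*, 55(1):58–75, 2005.

F. Deng and D. Rafiei. New estimation algorithms for streaming data: Count-min can do more. Manuscript, 2007.

D. Guo, S. Shamai, and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 51(4), 2005.

R. Jayaram and D. P. Woodruff. Towards optimal moment estimation in streaming and distributed models. *APPROX*, 2019.

H. Jowhari, M. Sağlam, and G. Tardos. Tight bounds for $L_p$ samplers, finding duplicates in streams, and related problems. *PODS*, 2011.

D. M. Kane, J. Nelson, and D. P. Woodruff. On the exact space complexity of sketching and streaming small norms. *SODA*, 2010.

K. Kang, K. Wang, D. Zhang, R. Pratap, B. D. Verma, and B. H. W. Wong. It's all in the (exponential) family: an equivalence between maximum likelihood estimation and control variates for sketching algorithms. arXiv:2601.22378, 2026.

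K. G. Larsen, R. Pagh, and J. Tětek. CountSketches, feature hashing and the median of three. *ICML*, 2021.

G. T. Minton and E. Price. Improved concentration bounds for Count-Sketch. *SODA*, 2014.

R. Morris. Counting large numbers of events in small registers. *Commun. ACM*, 21(10), 1978.

R. Pratap and R. Kulkarni. Variance reduction in frequency estimators via control variates method. *UAI*, PMLR 161:183–193, 2021.

A. J. Stam. Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control*, 2(2), 1959.

W. Swartworth, D. P. Woodruff, and S. Zhou. High probability streaming lower bounds for $F_2$ estimation. arXiv:2609.17286, 2026.

D. Wang. Multi-dimensional approximate counting. arXiv:2411.03071, 2024.

Z. Wu, Z. Wang, and M. Deng. The cost of working memory in streaming mean estimation. arXiv:2610.39540, 2026.
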